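\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newcommand{\keywords}[1]{\noindent\textbf{\textit{Keywords:}} #1}
\newcommand{\du}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\pJ}{p_{\mathrm{J}}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of near minimaxity in empirical Bayesian prediction of Poisson observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For three or more independent Poisson observables, Li (2023) found empirical Bayesian predictive distributions that improve on the Jeffreys prior under Kullback--Leibler (K--L) loss and whose risk stays below $1.04$ times a lower bound for the minimax risk. The original proof combines case analyses with computer calculations. We give a short proof of the whole result, with the same constants and parameter range, that needs neither. Dominance follows from the midpoint and trapezoidal bounds for the logarithm. The factor $1.04$ follows from comparing $\log(n+1/2)$ with the digamma function.
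\end{abstract}

\keywords{Predictive distribution; Kullback--Leibler loss; Empirical Bayes; Minimaxity; Digamma function}

\section{Introduction}

When several counts are to be predicted at once, it pays to pool them, even if they are independent. One way of pooling is to give their means a common prior and to estimate its scale from the data. This paper gives a simple explanation of why the resulting prediction improves uniformly on the one obtained from the Jeffreys prior, and why it is close to minimax.

Let $x=(x_1,\dots,x_d)$ be observed and let $y=(y_1,\dots,y_d)$ be the vector to be predicted. The two are independent, with probability functions
$$p(x\mid\lambda)=\prod_{i=1}^d e^{-r\lambda_i}\frac{(r\lambda_i)^{x_i}}{x_i!},\qquad
p(y\mid\lambda)=\prod_{i=1}^d e^{-s\lambda_i}\frac{(s\lambda_i)^{y_i}}{y_i!}.$$
The durations $r,s>0$ are known and $\lambda\in[0,\infty)^d$ is unknown. A predictive distribution $q(y;x)$ is judged by its Kullback--Leibler (K--L) risk
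$$R(\lambda,q)=\E\Big(\log\frac{p(y\mid\lambda)}{q(y;x)}\;\Big|\;\lambda\Big).$$
We write $\Po(m)$ for the Poisson distribution with mean $m$, and put
$$X=\sum_{i=1}^dx_i,\qquad Y=\sum_{i=1}^dy_i,\qquad \mu=\sum_{i=1}^d\lambda_i,\qquad L=\log\frac{r+s}{r}.$$

\citet{komaki2004} showed that for $d\ge3$ the predictive distribution $\pJ$ of the Jeffreys prior is dominated by that of a shrinkage prior, and \citet{komaki2006} found proper priors that also improve on it. In the normal model, \citet{xu2011} obtained such improvements by the empirical Bayes method. The Poisson counterpart is the main theorem of \citet{li2023}: a family of empirical Bayesian predictive distributions dominates $\pJ$ and has risk below $0.52dL$, whereas the minimax risk is at least $0.5dL$. \citet{likomaki} extend the two risk bounds to unequal durations and prove dominance for a class of superharmonic priors, which do not depend on the data.

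We know of no proof of Li's theorem other than the original one. Most of its work goes into two inequalities, each proved by cases and one with the help of a computer. Here we reprove the theorem together with both risk bounds on which it rests. The statements, and the reductions to one-dimensional inequalities, are Li's. Our contribution is the treatment of these inequalities. Every step is proved below, using only textbook formulas for the gamma and digamma functions.

Section 2 states the two risk bounds and Section 3 states the main theorem. Section 4 compares our argument with the earlier one and gives the sources of its ingredients. Section 5 records two by-products. The theorems are proved in Section 6, and the single lemma that they use is proved in the Appendix.

\section{Risk bounds for prediction under Jeffreys prior}

Let $\pJ(y\mid x)$ be the posterior mean of $p(y\mid\lambda)$ under the Jeffreys prior $\prod_i\lambda_i^{-1/2}$. It is a product of negative binomial distributions.

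\begin{proposition}\label{prop1}
For all $x$ and $y$,
$$\pJ(y\mid x)=\prod_{i=1}^d\frac{r^{x_i+1/2}\,s^{y_i}}{(r+s)^{x_i+y_i+1/2}}\,
\frac{\Gamma(x_i+y_i+1/2)}{\Gamma(x_i+1/2)\,y_i!}.$$
\end{proposition}

The next two theorems place the minimax risk between $0.5dL$ and $0.52dL$.

\begin{theorem}[\citealp{li2023}]\label{thm1}
We have $R(\lambda,\pJ)<0.52\,dL$ for every $\lambda$.
\end{theorem}

\begin{theorem}[\citealp{li2023}]\label{thm2}
Every predictive distribution $q$ satisfies $\sup_\lambda R(\lambda,q)\ge0.5\,dL$.
\end{theorem}

The ratio of the two constants explains Li's terminology.

\begin{definition}
We say that $q$ is nearly minimax when $R(\lambda,q)<1.04\times0.5\,dL$ for every $\lambda$.
\end{definition}

\section{Empirical Bayesian predictive distributions}

For $\alpha>0$, let $\hat p_\alpha(y\mid x)$ be the posterior mean of $p(y\mid\lambda)$ under the gamma prior
$$\pi_\alpha(\lambda)=\prod_{i=1}^d\frac{\alpha^{1/2}}{\Gamma(1/2)}\,\lambda_i^{-1/2}e^{-\alpha\lambda_i}.$$
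Substituting a function of $x$ for $\alpha$ in $\hat p_\alpha$ gives an empirical Bayesian predictive distribution. Whether or not $\alpha$ depends on $x$, we need only the following ratio.

\begin{proposition}\label{prop2}
For all $x$, $y$ and $\alpha>0$,
\begin{equation}\label{ratio}
\log\frac{\hat p_\alpha(y\mid x)}{\pJ(y\mid x)}
=\Big(X+\frac d2\Big)\log\Big(1+\frac\alpha r\Big)-\Big(X+Y+\frac d2\Big)\log\Big(1+\frac{\alpha}{r+s}\Big).
\end{equation}
\end{proposition}

We can now state the main theorem.

\begin{theorem}[\citealp{li2023}]\label{thm3}
Let $d\ge3$, $0<b\le d-2$ and $\alpha=rb/(X+1)$. Then $R(\lambda,\pJ)-R(\lambda,\hat p_\alpha)$ is a function of $\mu$ alone and is strictly positive. In particular, $\hat p_\alpha$ dominates $\pJ$ and is nearly minimax.
\end{theorem}

\section{Comparison with the earlier proof}

For dominance, we follow \citet{li2023} as far as formula \eqref{diff}, which writes the risk difference as the expectation of a function of $X$. Li proves that this function is positive by means of three auxiliary lemmas, with separate arguments for $s\le r$ and $s>r$. We bound one of its two logarithms by the midpoint rule and the other by the trapezoidal rule. What remains is to compare two fractions with the same numerator.

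Both risk bounds depend on the function $f$ defined in \eqref{deff}, through Li's integral formula \eqref{riskJ}; see \citet{komaki2006} for earlier formulas of this kind. Li proves $f>-0.02$ on six intervals separately, using upper and lower estimates of a derivative and computer evaluations at three points. The limit $f(m)\to0$, needed for Theorem~\ref{thm2}, takes a further argument with a Chernoff bound.

We instead replace $\log(n+1/2)$ by the digamma value $\psi(n+1)$. Its Poisson expectation is known exactly. The identity appears in entropy estimation \citep[Eq.~(21)]{grassberger2003} and in capacity bounds for the Poisson channel \citep{cheraghchi2018}. The error of the replacement is controlled by the classical half-integer approximation of the harmonic numbers \citep{detemplewang1991,detemple1993}. Together these two facts give $f(m)<e^{-m}$ at once, and they reduce $f>-0.02$ to the positivity of $z^4-5z+21/5$. For Theorem~\ref{thm2} we use the same gamma priors as Li, with one explicit inequality in place of two limit calculations.

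\section{Discussion}

The proofs of Theorems~\ref{thm1} and \ref{thm2} work coordinate by coordinate. They therefore apply to durations $r_i,s_i$ that vary with $i$, with $\sum_i\log((r_i+s_i)/r_i)$ in place of $dL$. This recovers Theorem~3 of \citet{likomaki}.

The proof of Theorem~\ref{thm3} also measures the improvement. Put $c=rb/(r+s)$. The function of $X$ in \eqref{gain} is convex, so Jensen's inequality gives
$$R(\lambda,\pJ)-R(\lambda,\hat p_\alpha)\ge\frac{c\,(b-c)(d-c)}{(2r\mu+2c)(2r\mu+d+c)}.$$
We have not tried to lower the constant $0.52$, and our argument does not determine the exact minimax risk.

\section{Proofs}

\noindent\textbf{Proof of Propositions~\ref{prop1} and \ref{prop2}.}
Let $\alpha\ge0$ and take the prior proportional to $\prod_i\lambda_i^{-1/2}e^{-\alpha\lambda_i}$. Given $x$, the $\lambda_i$ are independent gamma variables with shapes $x_i+1/2$ and rate $r+\alpha$. The posterior mean of $p(y\mid\lambda)$ is therefore
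$$\prod_{i=1}^d\frac{(r+\alpha)^{x_i+1/2}\,s^{y_i}}{(r+s+\alpha)^{x_i+y_i+1/2}}\,
\frac{\Gamma(x_i+y_i+1/2)}{\Gamma(x_i+1/2)\,y_i!}.$$
Setting $\alpha=0$ gives $\pJ$, and dividing by $\pJ$ gives \eqref{ratio}. \qed

\medskip
Let $N\sim\Po(m)$ and let $g$ have at most polynomial growth. Shifting the index in the series for $\E g(N)$, and differentiating that series termwise, give the standard identities
\begin{equation}\label{poisson}
m\,\E g(N)=\E\big(Ng(N-1)\big),\qquad \frac{\du}{\du m}\E g(N)=\E\big(g(N+1)-g(N)\big).
\end{equation}
In the first \citep[see][]{hudson1978}, $Ng(N-1)$ is read as $0$ when $N=0$. For $m>0$ define
\begin{equation}\label{deff}
f(m)=m\,\E\log\frac{N+1/2}{m}.
\end{equation}

\begin{lemma}\label{lem}
For every $m>0$, $-1/50<f(m)<e^{-m}$.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{thm1}.}
The risk of $\pJ$ is a sum over the coordinates, and a coordinate with $\lambda_i=0$ contributes $L/2$. We may thus assume that all $\lambda_i>0$. Put $\Phi(m,n)=(n+1/2)\log m-m-\log\Gamma(n+1/2)$. By Proposition~\ref{prop1},
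$$\log\frac{p(y\mid\lambda)}{\pJ(y\mid x)}=\sum_{i=1}^d\Big(\Phi\big((r+s)\lambda_i,\,x_i+y_i\big)-\Phi(r\lambda_i,\,x_i)\Big).$$
As $x_i+y_i\sim\Po((r+s)\lambda_i)$, the $i$th term has mean $F((r+s)\lambda_i)-F(r\lambda_i)$, where
$$F(m)=(m+1/2)\log m-m-\E\log\Gamma(N+1/2).$$
By \eqref{poisson}, $F'(m)=\log m+1/(2m)-\E\log(N+1/2)=(1/2-f(m))/m$. Hence
\begin{equation}\label{riskJ}
R(\lambda,\pJ)=\sum_{i=1}^d\int_r^{r+s}\Big(\frac12-f(t\lambda_i)\Big)\frac{\du t}{t},
\end{equation}
which is less than $0.52\,dL$ by Lemma~\ref{lem}. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm2}.}
Fix a constant $\alpha>0$ and take expectations in \eqref{ratio}. Since $t\log(1+\alpha/t)$ increases with $t$, the coefficient of $\mu$ is negative, and so
$$R(\lambda,\pJ)-R(\lambda,\hat p_\alpha)\le\frac d2\log\Big(1+\frac\alpha r\Big)\le\frac{d\alpha}{2r}.$$
By \eqref{riskJ} and Lemma~\ref{lem}, $R(\lambda,\pJ)\ge L\sum_i(1/2-e^{-r\lambda_i})$. Under $\pi_\alpha$, the mean of $e^{-r\lambda_i}$ is $\sqrt{\alpha/(r+\alpha)}$. Moreover, $\hat p_\alpha$ minimizes the Bayes risk under $\pi_\alpha$ \citep{aitchison1975}, because the excess Bayes risk of $q$ is the average K--L divergence from $\hat p_\alpha(\cdot\mid x)$ to $q(\cdot\,;x)$. Thus
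$$\sup_\lambda R(\lambda,q)\ge\int R(\lambda,\hat p_\alpha)\,\pi_\alpha(\lambda)\,\du\lambda
\ge dL\Big(\frac12-\sqrt{\frac{\alpha}{r+\alpha}}\,\Big)-\frac{d\alpha}{2r}.$$
Now let $\alpha\to0$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm3}.}
Put $c=rb/(r+s)$, so that $0<c<b$ and $s/r=(b-c)/c$. In \eqref{ratio} we now have $\alpha/r=b/(X+1)$ and $\alpha/(r+s)=c/(X+1)$. The totals $X\sim\Po(r\mu)$ and $Y\sim\Po(s\mu)$ are independent, so the first identity in \eqref{poisson} gives
\begin{align}
R(\lambda,\pJ)-R(\lambda,\hat p_\alpha)
&=\E\Big(\Big(X+\frac d2\Big)\log\frac{X+1+b}{X+1+c}-s\mu\log\frac{X+1+c}{X+1}\Big)\notag\\
&=\E\Big(\Big(X+\frac d2\Big)\log\frac{X+1+b}{X+1+c}-(b-c)\,\frac Xc\log\frac{X+c}{X}\Big),\label{diff}
\end{align}
where the last term is $0$ when $X=0$. This is a function of $\mu$ alone.

Since $1/t$ is convex, the midpoint and trapezoidal rules for $\int_u^v\du t/t$ (the Hermite--Hadamard inequalities) give
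$$\frac{2(v-u)}{u+v}\le\log\frac vu\le\frac{v-u}{2}\Big(\frac1u+\frac1v\Big),\qquad 0<u<v.$$
The left inequality and $b+2\le d$ yield
$$\Big(X+\frac d2\Big)\log\frac{X+1+b}{X+1+c}\ge(b-c)\,\frac{2X+d}{2X+2+b+c}\ge(b-c)\Big(1-\frac{c}{2X+d+c}\Big).$$
The right inequality yields
$$\frac Xc\log\frac{X+c}{X}\le1-\frac{c}{2X+2c},$$
which is also true when $X=0$. Substituting both bounds in \eqref{diff} and using $c<d$, we get
\begin{equation}\label{gain}
R(\lambda,\pJ)-R(\lambda,\hat p_\alpha)\ge c\,(b-c)\,\E\Big(\frac1{2X+2c}-\frac1{2X+d+c}\Big)>0.
\end{equation}
By Theorem~\ref{thm1}, $R(\lambda,\hat p_\alpha)<0.52\,dL$, which is $1.04$ times the lower bound of Theorem~\ref{thm2}. \qed

\begin{appendices}
\section{Proof of Lemma~\ref{lem}}

Let $\psi=\Gamma'/\Gamma$ and $E_1(m)=\int_m^\infty e^{-u}\,\du u/u$. We first derive the two known facts mentioned in Section 4. From $\psi(n+1)=\psi(1)+\int_0^1\frac{1-t^n}{1-t}\,\du t$ and $\E\,t^N=e^{-m(1-t)}$,
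\begin{equation}\label{psi}
\E\psi(N+1)=\psi(1)+\int_0^m\frac{1-e^{-u}}{u}\,\du u=\log m+E_1(m).
\end{equation}
The last step is integration by parts, using $\psi(1)=\int_0^\infty e^{-u}\log u\,\du u$.

Next, the integrals of Gauss and Frullani,
$$\psi(z)=\int_0^\infty\Big(\frac{e^{-t}}{t}-\frac{e^{-zt}}{1-e^{-t}}\Big)\du t,\qquad
\log z=\int_0^\infty\frac{e^{-t}-e^{-zt}}{t}\,\du t\qquad(z>0),$$
give, with $t=2v$,
$$\delta(n):=\psi(n+1)-\log\Big(n+\frac12\Big)=\int_0^\infty e^{-(2n+1)v}\Big(\frac1v-\frac1{\sinh v}\Big)\du v.$$
Comparing Taylor coefficients shows that $0<\sinh v-v<(v^2/6)\sinh v$. The last bracket therefore lies between $0$ and $v/6$, and
\begin{equation}\label{delta}
0<\delta(n)<\frac1{6(2n+1)^2}.
\end{equation}

By \eqref{psi},
$$f(m)=mE_1(m)-m\,\E\delta(N).$$
The upper bound follows: $f(m)<mE_1(m)<e^{-m}$.

For the lower bound, \eqref{delta} and the first identity in \eqref{poisson} give
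$$f(m)+\frac1{50}>mE_1(m)+e^{-m}\sum_{n\ge0}a_n\frac{m^n}{n!},\qquad
a_n=\frac1{50}-\frac{n}{6(2n-1)^2}=\frac{(n-3)(12n-1)}{150(2n-1)^2}.$$
Only $a_1$ and $a_2$ are negative, so we may discard all terms except those with $n=1,2,5$. For these,
$$a_1=-\frac{11}{75}>-\frac3{20},\qquad \frac{a_2}{2!}=-\frac{23}{2700}>-\frac1{100},\qquad
\frac{a_5}{5!}=\frac{59}{729000}>\frac1{12500}.$$
Also, $1/w$ lies above its tangent $(10-w)/25$ at $w=5$, so
$$e^mE_1(m)=\int_0^\infty\frac{e^{-u}}{m+u}\,\du u\ge\frac{9-m}{25}.$$
Writing $m=5z$, we conclude that
$$\frac{e^m}{m}\Big(f(m)+\frac1{50}\Big)>\frac{9-m}{25}-\frac3{20}-\frac m{100}+\frac{m^4}{12500}
=\frac1{20}\Big(z^4-5z+\frac{21}5\Big).$$
This is positive, because $z^4-5z+\frac{21}{5}=(z^2-1)^2+2\big(z-\frac54\big)^2+\frac3{40}$. \qed
\end{appendices}

\end{document}
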